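# How Much Leveraging Does a Hierarchical Classifier Need Under Log-Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far hierarchical classification under log-loss can be improved by optimizing the tree and enlarging its binary classifiers. There are $K=e^{rd}$ Gaussian classes with random means in $\mathbb R^d$, and each node may use $d^a$ parameter vectors. We find an explicit threshold on $r$ such that the best log-loss over all trees is $o(\log K)$ below it and $\Theta(\log K)$ above it. The conditional one-vs.-all tree attains the threshold for every $a$.

Softmax succeeds up to the Shannon capacity. With logistic nodes the threshold is strictly smaller, and at high signal-to-noise ratio it is asymptotically half the capacity. It does not move until $a$ exceeds an explicit constant larger than one, and it reaches capacity only as $a\to\infty$.

## I. Introduction

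A hierarchical classifier assigns a probability to a label by multiplying the outputs of binary classifiers along a path in a tree [2]. Ben-Yishai and Ordentlich [1] showed that its log-loss regret equals a weighted sum of the binary regrets. In their experiments, trees of logistic regressions lost to Softmax. They therefore proposed the *leveraged* classifier, in which a node has one parameter vector for each class below it, so that the root has $K$ vectors. They left the choice of the tree and the number of parameters for further research.

This raises two questions. Can a well-chosen tree replace leveraging? If not, how many vectors must a node have? We answer both for Scenario A of [1], which consists of spherical Gaussian classes with independent Gaussian means.

Let $s^2$ be the signal-to-noise ratio and let $K=e^{rd}$. Softmax has vanishing log-loss for $r<C(s)=\frac12\log(1+s^2)$. Let $\rho\in(0,1)$ be the solution of
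$$\rho=s^2(1-\rho)^2(1+\rho).$$
We show that the exact threshold for the best tree of logistic regressions is
$$\frac12\log\frac1{1-\rho^2}+\frac{\rho}{2(1+\rho)}.\tag{1}$$
As $s\to\infty$ this is $\frac14\log(es^2/2)+o(1)$. Thus the best tree handles roughly the square root of the number of classes that Softmax handles.

We also find the exact threshold for nodes with $d^a$ vectors (Theorems 1 and 3). It equals (1) for $a\le1/\rho$, and then increases strictly towards $C(s)$. The lower bound allows trees of any shape and depth, unbounded weights, and full knowledge of the means. The gap is specific to log-loss, since a tree of logistic regressions has vanishing *error probability* up to capacity (Corollary 1).

The closest earlier lower bounds are due to Daniely, Sabato and Shalev-Shwartz [4]. Under zero-one loss, they separate multiclass linear classifiers from trees of halfspaces, and show that randomly labeled balanced trees perform poorly. We borrow their idea of applying VC theory to approximation error. The bounds in [1], [3] transfer regret from the nodes to the tree, but do not say how small the node regrets can be. Papageorgiou et al. [5] study the error probability of $O(\log K)$ hyperplanes in our data model, and the view of a large Gaussian mixture as a codebook appears in [6]. We know of no earlier threshold for the log-loss of the best tree.

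Our main tool is a sharp statement about the Gaussian measure of polytopes with $d^a$ facets (Theorem 2). The matching construction uses random facets, an idea of Nazarov [7] that was applied to the approximation of balls in [8].

Section II formulates the problem. Section III gives the construction, Section IV proves the result on polytopes, and Section V proves the lower bound. Section VI concludes.

## II. Problem Formulation

Fix $r,s>0$, let $K=\lceil e^{rd}\rceil$, and let $d\to\infty$. Logarithms are natural, and $Z,Z',W$ denote standard Gaussian vectors in $\mathbb R^d$. The means $\mu_0,\dots,\mu_{K-1}$ are drawn independently from $\Gamma=\mathcal N(0,s^2I)$ and revealed to the designer. The label $Y$ is uniform and $X=\mu_Y+Z$. "With high probability" refers to the draw of the means.

A vector $v$ is *typical* if $\big||v|^2-s^2d\big|\le\delta d$, where $\delta>0$ is a small constant chosen in each proof. A label is typical if its mean is. The expected fraction of atypical labels is exponentially small in $d$.

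For a probability assignment $Q$, put
$$\ell_y=\mathbb E\big[-\log Q(y\mid\mu_y+Z)\big],\qquad L(Q)=\frac1K\sum_y\ell_y.$$
The regret is $L(Q)-H(Y|X)$. The true posterior is a Softmax. For $r<C(s)$, the random coding theorem and Fano's inequality give $H(Y|X)\to0$ in probability.

**Definition 1 (Width).** A binary classifier has *width* at most $m$ if it has the form
$$q(x)=\frac{\sum_{j\in I}e^{g_j(x)}}{\sum_je^{g_j(x)}},$$
with at most $m$ affine functions $g_j$ and a nonempty proper subset $I$ of their indices. A hierarchical classifier of width at most $m$ is a binary tree with one leaf per label and such a classifier at every internal node. The two branches get probabilities $q(x)$ and $1-q(x)$, and $Q(y|x)$ is the product along the path to $y$. We write $L^*(m)$ for the infimum of $L(Q)$ over all such classifiers.

Width two is logistic regression. The leveraged classifier of [1] has width $K$ and represents Softmax exactly on any tree.

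### A. The threshold

For $t\ge1$, let $\beta\ge1$ solve $\beta^2s^2+\beta=s^2+t$, and define
$$F(t)=\frac12\log\Big(1+\frac{s^2}t\Big)+\frac{(\beta-1)^2s^2+\beta-1-\log\beta}{2}.$$
Then $F(1)=C(s)$, and differentiation gives
$$F'(t)=\frac12\Big(\alpha-\frac1t\Big),\qquad \alpha=\frac1{s^2+t}+1-\frac1\beta>0.$$
The derivative is strictly increasing. Substitution shows that it vanishes at $t_0=1/(1-\rho)$, where $\beta=1+\rho-\rho^2$, and that $F(t_0)$ equals (1). For $a\ge1$, our threshold is
$$r^*(s,a)=F\Big(\frac1{1-\min\{\rho,1/a\}}\Big).\tag{2}$$
For example, at $s^2=4/3$ it is $0.311$ for $a\le2$, $0.333$ for $a=3$, and $0.395$ for $a=10$, whereas $C(s)=0.424$.

The function $F$ compares two laws of a triple $(M,M',X)$.

* Under the *null law*, $M,M'\sim\Gamma$ are independent and $X=M'+Z$.
* Under the *planted law*, $M\sim\Gamma$ and $X=M+\sqrt tZ$. The pair $(M',X)$ is distributed as $M'\sim\Gamma$, $X=\beta M'+\sqrt\beta Z'$, and $M,M'$ are independent given $X$.

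The equation for $\beta$ makes the two descriptions of $X$ consistent. The log-likelihood ratio of the planted law to the null law has planted mean $F(t)d$. Expanding the Gaussian densities gives
$$\begin{aligned}\Lambda(v,v',x)={}&F(t)d+F'(t)\big(|x-v|^2-td\big)+\alpha\big(\langle v,x\rangle-s^2d\big)\\&-\frac\alpha2\big(|v|^2-s^2d\big)-\frac{\beta-1}2\big(|v'|^2-s^2d\big).\end{aligned}\tag{3}$$

### B. Standard tools

**Concentration [10].** A 1-Lipschitz function of $Z$ deviates from its mean, or from its median, by at least $x$ in a given direction with probability at most $e^{-x^2/2}$.

**Hypercontractivity and its reverse [11], [12].** Let $U,U'$ be centered and jointly Gaussian, with covariances $\sigma^2I$ and cross-covariance $\varrho\sigma^2I$, where $0\le\varrho<1$. Then
$$\Pr(U\in A,\,U'\in A)\le\Pr(U\in A)^{2/(1+\varrho)},\tag{4}$$
$$\Pr(U\in A',\,U'\in A)\ge\big(\Pr(U\in A')\Pr(U'\in A)\big)^{1/(1-\varrho)}.\tag{5}$$

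**Uniform convergence [10].** Let $(\mu_y,\zeta_y)$ be i.i.d. Consider a family of $\{0,1\}$-valued functions $f$ that produces at most $\Pi$ patterns on any $K$ arguments. The VC inequality and Jensen's inequality give
$$\mathbb E\sup_f\Big|\frac1K\sum_y\mathbb E[f(\zeta_y)\mid\mu_y]-\mathbb Ef(\zeta_0)\Big|=O\Big(\sqrt{\log(2\Pi)/K}\Big).\tag{6}$$

**Lemma 1 (Gaussian shifts).** If $q:\mathbb R^d\to[0,1]$ is not almost everywhere zero, then $g(x)=\sqrt{-2\log\mathbb Eq(x+Z)}$ is 1-Lipschitz.

*Proof.* Let $\Delta=|x-x'|$ and $p>1$. A change of measure and Hölder's inequality give
$$\mathbb Eq(x+Z)\le\big(\mathbb Eq(x'+Z)\big)^{1/p}e^{\Delta^2/(2(p-1))}.$$
Hence $g(x')^2\le pg(x)^2+p\Delta^2/(p-1)$. The infimum over $p$ is $(g(x)+\Delta)^2$. ∎

## III. Conditional One vs. All (COVA)

The COVA tree of [1] splits off one label at each node. Our node for label $y$ tests whether $x$ correlates with $\mu_y$. If it has spare vectors, it uses them to test whether $|x-\mu_y|$ is small.

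**Theorem 1 (COVA log-loss).** The following limits hold in probability and are attained on a COVA tree.

1. If $r<r^*(s,1)$, then $L^*(2)\to0$.
2. If $r<r^*(s,a)$, then $L^*(d^a)/\log K\to0$.

*Proof.* For part 1 take $m=2$ and $t=t_0$. This also proves part 2 when $a\le1/\rho$. For $a>1/\rho$ take $m=\lfloor d^a\rfloor$ and choose
$$\frac a{a-1}<t<t_0\ \text{ with }F(t)>r,\qquad a<a'<(a-1)t,\qquad h=\sqrt{2a'\log d}.$$

Split off the atypical labels first, each with constant probability $1/K$. These nodes contribute $o(1)$ to the expected log-loss. Next, draw independent $G_i\sim\mathcal N(0,I/d)$ and put $\lambda=(r+1)d$. Split off a typical label $y$ with probability
$$q_y(x)=\Big[1+e^{-\lambda(\langle\mu_y,x\rangle-(s^2-2\delta)d)}+\sum_{i=1}^{m-2}e^{\lambda(\langle G_i,x-\mu_y\rangle-h)}\Big]^{-1}.\tag{7}$$
We average the loss over the means and the $G_i$.

*The loss of $y$ at its own node.* This is at most
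$$\log\big(1+e^{-\lambda(\delta d+\langle\mu_y,Z\rangle)}\big)+\log\Big(1+\sum_ie^{\lambda(\langle G_i,Z\rangle-h)}\Big).$$
The first term has expectation $o(1)$. The second is zero if $m=2$, and otherwise is at most $\log m+\lambda\sum_i(\langle G_i,Z\rangle-h)_+$.

On the event $|Z|^2\le(1+\delta)d$, the last sum has expectation $O(d^{a-a'/(1+\delta)})$, which is $o(1)$ for small $\delta$. The complementary event is exponentially unlikely and contributes $o(1)$ by Cauchy–Schwarz. So the second term has expectation $o(d)$.

*The loss of another typical label $z$ at the node of $y$.* Here $(\mu_y,\mu_z,X)$ follows the null law. The loss $-\log(1-q_y(X))$ is at most $e^{-\lambda}$ unless
$$\langle\mu_y,X\rangle\ge(s^2-3\delta)d\quad\text{and}\quad\langle G_i,X-\mu_y\rangle\le h+1\ \text{ for all }i.\tag{8}$$
We bound the probability that (8) holds and both labels are typical.

If $m=2$, then $F'(t)=0$, and (3) gives $\Lambda\ge(F(t)-O(\delta))d$. If $m>2$, then $F'(t)<0$, and the same bound holds when $|X-\mu_y|^2\le td$. Since $e^\Lambda$ has null mean one, these cases have probability at most $e^{-(F(t)-O(\delta))d}$.

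If $m>2$ and $|X-\mu_y|^2>td$, each $G_i$ independently violates (8) with probability at least $d^{-a'/t-o(1)}$. Thus (8) has probability at most $\exp(-d^{a-a'/t-o(1)})$. This is superexponentially small, because $a-a'/t>1$.

The loss is always at most $\log2+\lambda|\langle\mu_y,X\rangle|$, and the event $|\langle\mu_y,X\rangle|>d^2$ makes a superexponentially small contribution. Summing over $y$, the expected loss at the nodes of other labels is at most
$$Ke^{-\lambda}+Kd^{O(1)}e^{-(F(t)-O(\delta))d}+o(1),$$
which is $o(1)$ for small $\delta$. Markov's inequality finishes the proof. ∎

**Corollary 1 (COVA under zero-one loss).** For every $r<C(s)$ and sufficiently small $\delta$, the width-two classifier above has vanishing expected error probability when one follows the more probable branch at each node.

*Proof.* With probability tending to one, $Y$ is typical, $q_Y(X)>1/2$, and $|X|^2\le(1+s^2+\delta)d$. Another node $y$ can then accept $X$ only if the cosine of the angle between $\mu_y$ and $X$ is at least
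$$c_\delta=\frac{s^2-2\delta}{\sqrt{(s^2+\delta)(1+s^2+\delta)}}.$$
The direction of $\mu_y$ is uniform and independent of $X$, so this has probability at most $(1-c_\delta^2)^{(d-1)/2}$. As $\delta\to0$ we have $1-c_\delta^2\to e^{-2C(s)}$. Apply the union bound. ∎

## IV. Polytopes with Few Facets

The $d^a$ random facets in (7) accept noise of variance one. They reject noise of variance $t>a/(a-1)$, except with superexponentially small probability. We now show that no polytope with that many facets can reject a smaller variance, even with exponential reliability.

**Theorem 2 (Polytopes and variance).** Fix $a,t\ge1$ with $(a-1)t<a$. Let $P$ be an intersection of at most $d^a$ closed halfspaces with $\Pr(Z\in P)\ge d^{-2a}$. Then, uniformly in $P$,
$$\Pr(\sqrt tZ\in P)\ge e^{-o(d)}.$$

*Proof.* We try to move $\sqrt tZ$ into $P$ by a short run of the perceptron algorithm. If the run fails, it exhibits many nearly orthogonal constraints, and fresh noise then pushes a standard Gaussian far outside $P$.

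*Step 1: We may assume that $P$ contains a ball.* Suppose that $\langle e,x\rangle\le1/10$ on $P$ for some unit vector $e$. Let $\zeta$ be $\langle e,Z\rangle$ conditioned on $Z\in P$.

* If $\mathbb E\zeta\le-1/10$, translate $P$ by $e/10$. This multiplies $\Pr(Z\in P)$ by $\mathbb E\exp(-\zeta/10-1/200)\ge\exp(1/200)$.
* Otherwise $\mathbb E|\zeta|\le3/10$. Stretch $P$ by a factor of two along $e$. This multiplies $\Pr(Z\in P)$ by $2\mathbb E\exp(-3\zeta^2/2)\ge2(1-\frac54\mathbb E|\zeta|)\ge\frac54$.

After $O(\log d)$ operations, $P$ contains the ball of radius $1/10$ about the origin. A stretch at most doubles $\Pr(\sqrt tZ\in P)$. Together with Lemma 1, this shows that the operations decrease $\sqrt{-2\log\Pr(\sqrt tZ\in P)}$ by at most $O(\log d)$. It therefore suffices to treat
$$P=\{x:\langle b_i,x\rangle\le1\text{ for }i\le m\},\qquad|b_i|\le10,\quad m\le d^a.$$

*Step 2: Regular noise.* Choose $\theta\in(0,1/4)$ so small that
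$$\kappa^2:=\frac{1-3\theta}{a-1+2\theta}>t-1.$$
Put $k=\lfloor d^{1-2\theta}\rfloor$, $k'=\lfloor d^{1-\theta}\rfloor$ and $R=\sqrt{2(a-1+2\theta)\log d}$. For a subspace $V$, let $x^V$ be the component of $x$ orthogonal to $V$. Let $n_i^V=b_i^V/|b_i^V|$, with $n_i^V=0$ if $b_i^V=0$.

Call $Z$ *regular* if the following hold for every $V$ spanned by at most $k$ of the $b_i$, and every sum $S$ of $k'$ of the vectors $n_i^V$, with repetitions allowed:
$$\max_i|\langle b_i,Z\rangle|\le\log d,\qquad|Z-Z^V|\le\sqrt k\log d,\qquad\langle S,Z\rangle\le R\sqrt{k'}\,|S|.\tag{9}$$
There are at most $(m+1)^k=e^{o(k')}$ subspaces, and at most $(6d^{a-1+\theta})^{k'}$ sums for each. Each instance of the last inequality fails with probability at most $d^{-(a-1+2\theta)k'}$. Gaussian tail bounds and a union bound show that $Z$ is irregular with probability $d^{-\omega(1)}$.

*Step 3: The perceptron.* Let $\tau=1/\sqrt t$, $\eta=1/\log d$, $n=\lfloor d/\log^2d\rfloor$ and $z_0=0$. While $j<n$ and some $i$ satisfies $\langle b_i,Z-z_j\rangle>\tau$, set $z_{j+1}=z_j+\eta b_i$. Each step decreases $|Z-z_j|^2$ by at least $2\eta(\tau-50\eta)$. For regular $Z$ this gives
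$$|z_j|^2+2\eta j(\tau-50\eta)\le2\langle z_j,Z\rangle\le2j.\tag{10}$$

In Steps 4 and 5, fix a regular $Z$ for which the run lasts all $n$ steps. Then $u=z_n/(\eta n)$ is a convex combination $\sum_iw_ib_i$, and (10) yields
$$\langle u,Z\rangle\ge\tau-o(1),\qquad|u|=O(d^{-1/2}\log^2d).\tag{11}$$

*Step 4: Long and nearly orthogonal residuals.* Given $V$, call $i$ *active* if $|b_i^V|\ge1/d$, and put $c_{ij}=\langle n_i^V,n_j^V\rangle$. The potential $\sum_iw_i\log(1+d^2|b_i^V|^2)$ lies between $0$ and $O(\log d)$. Adding $b_j$ to $V$ multiplies $|b_i^V|^2$ by $1-c_{ij}^2$, so it lowers the potential by at least $\frac12\sum_{i\text{ active}}w_ic_{ij}^2$. Adding vectors greedily, we find $V$, spanned by at most $k$ of them, with
$$\sum_{i\text{ active}}w_ic_{ij}^2=O\Big(\frac{\log d}k\Big)\quad\text{for every }j.\tag{12}$$

Let $\sigma=\sum_iw_i|b_i^V|$. By (9) and (11), $\langle u^V,Z\rangle\ge\tau-o(1)$, so $\sigma>0$. Following Maurey's sampling method, draw $k'$ independent indices with probabilities $w_i|b_i^V|/\sigma$, and let $S$ be the sum of the corresponding $n_i^V$. Then
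$$\mathbb ES=k'u^V/\sigma,\qquad\mathbb E|S|\le\sqrt{k'}+k'|u|/\sigma.$$
Averaging the last inequality in (9) gives $\langle u^V,Z\rangle\le R\sigma+R\sqrt{k'}|u|$. The last term is $o(1)$, and so
$$R\sigma\ge\tau-o(1).\tag{13}$$

*Step 5: Fresh noise.* Let $W$ be independent of $Z$. Let $p=d^{-(1-3\theta)}$, and let $h$ be the level that a standard normal variable exceeds with probability $p$. Then $h/R\to\kappa$. Define
$$f_i=p^{-1}\mathbf 1\{\langle n_i^V,W\rangle\ge h\}\ \text{ for active }i,\qquad f_i=1\ \text{ otherwise}.$$
For active $i$, the first Hermite coefficient of $f_i$ is at most $h+1$, and $\mathbb Ef_i^2=1/p$. Hence, for active $i$ and $j$,
$$|\operatorname{Cov}(f_i,f_j)|\le(h+1)^2|c_{ij}|+c_{ij}^2/p.$$
By (12) and Cauchy–Schwarz, $\sum_{i,j}w_iw_j|\operatorname{Cov}(f_i,f_j)|\le d^{-\theta/2}$ for large $d$. So for any fixed scalars or vectors $x_i$ of norm $O(\log d)$, Chebyshev's inequality gives
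$$\Big|\sum_iw_i(f_i-1)x_i\Big|\le d^{-\theta/5}$$
with probability $1-o(1)$.

Apply this with $x_i$ equal to $1$, $b_i$, $\langle b_i,Z\rangle$ and $h|b_i^V|$, and put $u'=\sum_iw_if_ib_i$. With probability $1-o(1)$,
$$\sum_iw_if_i=1+o(1),\qquad|u'|\le2d^{-\theta/5},\qquad\langle u',Z\rangle\ge\tau-o(1),$$
$$\langle u',W^V\rangle\ge\sum_iw_if_ih|b_i^V|-\frac{h+|W|}d\ge h\sigma-o(1).$$
The vector $W-W^V$ is independent of $u'$, so $\langle u',W-W^V\rangle\to0$ in probability. By (13), $\langle u',W\rangle\ge\kappa\tau-o(1)$ with probability $1-o(1)$.

Now let $Z'=(Z+\kappa W)/\sqrt{1+\kappa^2}$. With probability $1-o(1)$,
$$\langle u',Z'\rangle\ge\tau\sqrt{1+\kappa^2}-o(1),$$
whereas $\langle u',x\rangle\le1+o(1)$ for all $x\in P$. Since $\tau\sqrt{1+\kappa^2}>1$, the median distance from $Z'$ to $P$ is $\Omega(d^{\theta/5})$. This distance is 1-Lipschitz in $W$, so
$$\Pr(Z'\in P\mid Z)\le\exp\big(-\Omega(d^{2\theta/5})\big).$$

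*Step 6: Conclusion.* Unconditionally, $Z'$ is standard Gaussian, so $\Pr(Z'\in P)\ge d^{-2a}$. By Steps 2 and 5, the probability that $Z$ is regular and the run stops early is at least $d^{-2a}/2$. On that event $\sqrt t(Z-z)\in P$, where $z$ is one of at most $(m+1)^n=e^{o(d)}$ fixed vectors, and $|z|^2\le2n=o(d)$ by (10). Some such $z$ therefore has $\Pr(\sqrt t(Z-z)\in P)\ge e^{-o(d)}$. Lemma 1 removes the shift. ∎

## V. General Hierarchical Classification

We show that above the threshold, a tree with small losses cannot contain a long path. We then show that a tree without long paths cannot fit random means.

Fix $a\ge1$ and $r>r^*(s,a)$. By (2) and continuity, there is $t\ge1$ with $(a-1)t<a$ and $F(t)<r$. Put
$$\gamma=\frac{r-F(t)}5,\qquad B=e^{(r-3\gamma)d}.$$
Under the planted law, $M$ and $M'$ have correlation $\varrho=s^2/(1+\beta s^2)\in(0,1)$. Let $T_v$ be the planted law of $M'$ given $M=v$, and let $\psi_v=dT_v/d\Gamma$.

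The next lemma says that a node which accepts a class at $v$ must also give some probability to most classes drawn from $T_v$.

**Lemma 2 (A single node).** There are $\delta,\varepsilon_0,c_1>0$ such that the following holds for large $d$. Let $v$ be typical, let $q$ have width at most $d^a$, and suppose that $\mathbb E[-\log q(v+Z)]\le\varepsilon_0d$. Then $\varphi(x)=\mathbb Eq(x+Z)$ satisfies, for every measurable $A$,
$$T_v(A)\le e^{-c_1d}+B\int_A\varphi\,d\Gamma.$$

*Proof.* Let $m\le d^a$ be the number of affine functions in $q$. With probability at least $1/2$ we have $q(v+Z)\ge e^{-2\varepsilon_0d}$. In that case $v+Z$ lies in one of the polytopes
$$P_j=\{x:g_l(x)-g_j(x)\le2\varepsilon_0d+\log m\text{ for all }l\},\qquad j\in I.$$
One of them contains $v+Z$ with probability at least $1/(2m)\ge d^{-2a}$, and on it $q\ge e^{-2\varepsilon_0d}/m^2$. Theorem 2 gives, for large $d$,
$$\mathbb Eq(v+\sqrt tZ)\ge e^{-3\varepsilon_0d}.\tag{14}$$

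Work under the planted law given $M=v$. By (3) and Gaussian tail bounds, there are $\delta>0$ and $c\in(0,\gamma]$, independent of $\varepsilon_0$, such that the event $E=\{\Lambda>(F(t)+\gamma)d\}$ has probability at most $e^{-2cd}$. Hence $\Pr(E\mid M'=v')\le e^{-cd}$ outside a set of $T_v$-measure at most $e^{-cd}$.

Write $\mathbb E[q(X)\mid M'=v']=e^{-g(v')^2/2}$. Given $M$ and $M'$, the vector $X$ is a nondegenerate spherical Gaussian whose mean is a linear combination of $M$ and $M'$. Represent $M'=\varrho v+s\sqrt{1-\varrho^2}\,W$. By Lemma 1, $g(M')$ is an $L_0$-Lipschitz function of $W$, where $L_0$ depends only on $s$ and $t$.

By (14), $\Pr(g^2\le8\varepsilon_0d)\ge e^{-4\varepsilon_0d}$. Concentration then gives $\mathbb Eg\le(1+L_0)\sqrt{8\varepsilon_0d}$. Choose $\varepsilon_0$ so that this is at most $\sqrt{cd}/2$. By concentration again, $g^2\le cd$ outside a set of $T_v$-measure at most $e^{-cd/(8L_0^2)}$.

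Outside the two exceptional sets, a change of measure gives
$$\begin{aligned}\varphi(v')&=\psi_v(v')\,\mathbb E\big[q(X)e^{-\Lambda}\mid M'=v'\big]\\&\ge\psi_v(v')\,e^{-(F(t)+\gamma)d}\big(e^{-cd/2}-e^{-cd}\big)\ \ge\ \psi_v(v')/B.\end{aligned}$$
Integrating over $A$ proves the lemma. ∎

Call a set *simple* if it has the form $\{x:\max_{j\in I}g_j(x)>\max_{j\notin I}g_j(x)\}$ with at most $d^a$ affine functions. We use two facts about these sets.

* Adding independent Gumbel variables to the $g_j$ represents a binary classifier of width at most $d^a$ as $q(x)=\Pr(x\in H)$, for a random simple set $H$.
* A simple set is determined by at most $d^{2a}$ halfspaces. By Sauer's lemma, simple sets produce at most $\exp(d^{O(1)})$ patterns on any $e^{O(d)}$ points.

**Lemma 3 (No long paths).** There is $\varepsilon>0$ such that the following holds with high probability. Consider any hierarchical classifier of width at most $d^a$ on any set of typical labels. If all its labels have $\ell_y\le\varepsilon d$, then its depth is less than $e^{-\varepsilon d}K$.

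*Proof.* Put $c_2=\min\{c_1,\gamma\}$ and choose
$$0<\varepsilon<\min\{\varepsilon_0,\ \gamma/3,\ (1-\varrho)c_2/4,\ 1\}.$$
Suppose that a path has at least $e^{-\varepsilon d}K$ internal nodes. At its $i$th node, choose a label in the branch that leaves the path. Let $v_i$ be its mean, let $q_i$ be the probability of that branch, and let $\varphi_i(x)=\mathbb Eq_i(x+Z)$. The chosen labels are distinct, and Lemma 2 applies to each pair $(v_i,q_i)$.

Let $J_1$ and $J_2$ be the first and second halves of the path. Each has at least $e^{-\varepsilon d}K/3$ nodes. Let $\bar\varphi$ be the average of $\varphi_i$ over $J_1$. A label chosen in $J_2$ pays $-\log(1-q_i)\ge q_i$ at every node of $J_1$. Therefore
$$\bar\varphi(v_j)\le\varepsilon d/|J_1|\qquad(j\in J_2).\tag{15}$$

We summarize $J_1$ by a small sample, in the spirit of the Kleitman–Winston method [9]. Translates of simple sets are simple, so $\bar\varphi(x)=\Pr(x\in H)$ for a random simple set $H$. Let $A$ be the complement of the union of $N=\lceil e^{(r-2\gamma)d}\rceil$ independent copies of $H$.

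By (15), the expected fraction of $j\in J_2$ with $v_j\notin A$ is at most $N\varepsilon d/|J_1|=o(1)$. By Lemma 2,
$$\mathbb E\,\frac1{|J_1|}\sum_{i\in J_1}T_{v_i}(A)\le e^{-c_1d}+B\int\bar\varphi(1-\bar\varphi)^Nd\Gamma\le e^{-c_1d}+\frac BN\le2e^{-c_2d}.$$
Fix a realization of $A$ that contains at least half of the $v_j$, $j\in J_2$, and for which this average is at most $8e^{-c_2d}$. With $n=\lceil e^{c_2d/2}\rceil$, Bernoulli's inequality shows that $(1-T_{v_i}(A))^n$ averages at least $1/2$ over $J_1$. Thus
$$\frac1K\sum_y\mathbf 1_A(\mu_y)\ge\frac{e^{-\varepsilon d}}6,\qquad\frac1K\sum_y\big(1-T_{\mu_y}(A)\big)^n\ge\frac{e^{-\varepsilon d}}6.$$

Apply (6) to all complements of unions of $N$ simple sets. For the second average, let $\zeta_y$ consist of $n$ independent samples from $T_{\mu_y}$, and let $f$ indicate that none of them lies in $A$. In both cases $\log\Pi\le Nd^{O(1)}\le Ke^{-\gamma d}$. So with high probability, simultaneously for all such $A$, both averages are within $e^{-\gamma d/3}$ of the corresponding $\Gamma$-integrals.

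Let $A'=\{v:T_v(A)\le d/n\}$. Outside $A'$ we have $(1-T_v(A))^n\le e^{-d}$. It follows that $\Gamma(A)$ and $\Gamma(A')$ are both at least $e^{-\varepsilon d}/8$. Now (5) gives
$$\frac dn\ge\int_{A'}T_v(A)\,d\Gamma(v)\ge\big(e^{-\varepsilon d}/8\big)^{2/(1-\varrho)}.$$
This is false for large $d$, because $2\varepsilon/(1-\varrho)<c_2/2$. ∎

**Theorem 3 (Log-loss of the best tree).** If $a\ge1$ and $r>r^*(s,a)$, there is $c=c(r,s,a)>0$ such that, with high probability,
$$L^*(d^a)\ge c\log K.$$

*Proof.* Let $Q$ be any hierarchical classifier of width at most $d^a$. All high-probability events below are independent of the choice of $Q$. Let $\mathcal G$ be the set of typical labels with $\ell_y\le\varepsilon d$. By Jensen's inequality, with high probability,
$$e^{-L(Q)}\le\frac1K\sum_ye^{-\ell_y}\le\frac1K\sum_{y\in\mathcal G}e^{-\ell_y}+e^{-\Omega(d)}.\tag{16}$$

Delete the labels outside $\mathcal G$ and contract every node that has an empty branch. No remaining $\ell_y$ increases, so by Lemma 3 the depth is less than $e^{-\varepsilon d}K$.

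Keep only the nodes with more than $e^{-\varepsilon d/2}K$ labels below them. There are at most $e^{\varepsilon d/2}$ of these at each depth, and hence at most $e^{-\varepsilon d/2}K$ in all. The leaves of the truncated tree divide $\mathcal G$ into groups of size at most $e^{-\varepsilon d/2}K$.

Replace each kept node, independently, by its random simple set. This divides $\mathbb R^d$ into cells, one per group. A point $x$ falls in the cell of the group of $y$ with probability at least $Q(y|x)$. Moreover, $\mathbb EQ(y\mid\mu_y+Z)\ge e^{-\ell_y}$. We can therefore fix the simple sets so that
$$\sum_{y\in\mathcal G}p_y\ge\sum_{y\in\mathcal G}e^{-\ell_y},$$
where $p_y$ is the probability that $\mu_y+Z$ falls in the cell of its own group.

Call a cell *small* if its $\mathcal N(0,(1+s^2)I)$-measure is at most $e^{-\varepsilon d/4}$. At most $e^{\varepsilon d/4}$ cells are not small, and their groups contain at most $e^{-\varepsilon d/4}K$ labels in total. Every other $y\in\mathcal G$ satisfies $p_y^2\le\Psi(\mu_y)$, where
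$$\Psi(v)=\Pr(v+Z\text{ and }v+Z'\text{ lie in the same small cell})$$
for independent $Z$ and $Z'$. Summing (4) over the small cells, with correlation $s^2/(1+s^2)$, gives
$$\int\Psi\,d\Gamma\le\exp\Big(-\frac{\varepsilon d}{4(1+2s^2)}\Big).$$

Apply (6) to all trees of at most $e^{-\varepsilon d/2}K$ simple sets, with any collection of leaves designated as small. Here $\zeta_y$ is a pair of independent noisy copies of $\mu_y$. Counting shapes, designations and patterns gives $\log\Pi\le Ke^{-\varepsilon d/2}d^{O(1)}$. So with high probability $K^{-1}\sum_y\Psi(\mu_y)\le e^{-\Omega(d)}$. By Cauchy–Schwarz,
$$\frac1K\sum_{y\in\mathcal G}p_y\le e^{-\varepsilon d/4}+\Big(\frac1K\sum_y\Psi(\mu_y)\Big)^{1/2}\le e^{-\Omega(d)}.$$
Substituting in (16) gives $L(Q)=\Omega(d)$. ∎

**Corollary 2 (The gain from leveraging).** Let $r^*(s,a)<r<C(s)$. With high probability, the best hierarchical classifier of width at most $d^a$ has regret $\Theta(\log K)$. The best leveraged classifier on any tree has regret zero.

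*Proof.* The lower bound follows from Theorem 3 and $H(Y|X)\to0$. Constant nodes can produce the uniform assignment, whose log-loss is $\log K$. The leveraged family contains the true posterior. ∎

## VI. Concluding Remarks

For Gaussian classes with random means, no choice of tree improves the threshold of COVA at any width $d^a$. Widening the nodes first raises the threshold when the exponent $a$ passes $1/\rho$. For large $a$, the remaining gap to capacity is
$$C(s)-r^*(s,a)\sim\frac{s^2}{2(1+s^2)a}.$$
So at each fixed rate below capacity, the $K$ vectors at the root of the leveraged classifier can be replaced by polylogarithmically many per node, at a cost of $o(\log K)$. No fixed power of $\log K$ works at all such rates.

The results are asymptotic in $d$, and they concern the widest node rather than the total number of parameters. We have not determined the limit of $L^*(d^a)/\log K$ above the threshold. For $a>1/\rho$, we also do not know the threshold for a log-loss of $o(1)$ rather than $o(\log K)$.

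## References

[1] A. Ben-Yishai and O. Ordentlich, "Constructing multiclass classifiers using binary classifiers under log-loss," arXiv:2102.08184, 2021.

[2] F. Morin and Y. Bengio, "Hierarchical probabilistic neural network language model," *AISTATS*, 2005.

[3] A. Beygelzimer, J. Langford, Y. Lifshits, G. Sorkin and A. Strehl, "Conditional probability tree estimation analysis and algorithms," arXiv:0903.4217, 2009.

[4] A. Daniely, S. Sabato and S. Shalev-Shwartz, "Multiclass learning approaches: A theoretical comparison with implications," arXiv:1205.6432, 2012.

[5] I. Papageorgiou, S. Nomula, A. Ganesh, S. Jaggi and P. Parag, "Fundamental limits of distributed multiclass classification from simple binary decisions," arXiv:2607.19334, 2026.

[6] E. Romanov, T. Bendory and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," arXiv:2202.07707, 2022.

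[7] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, 2003.

[8] A. De, S. Nadimpalli and R. Servedio, "Gaussian approximation of convex sets by intersections of halfspaces," *FOCS*, 2024.

[9] D. Kleitman and K. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, 1982.

[10] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[11] E. Nelson, "The free Markoff field," *Journal of Functional Analysis*, vol. 12, 1973.

[12] C. Borell, "Positivity improving operators and hypercontractivity," *Mathematische Zeitschrift*, vol. 180, 1982.
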